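# Nonexistence of Stationary Points in the Regularization SAA Scheme: Sharp Sample Sizes for a Class of Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a regular solution of a stochastic mathematical program with complementarity constraints (SMPCC), the regularized sample average approximation (SAA) has a stationary point once the sample is large enough. We determine how large, in the worst case. The problems considered have $n$ variables, $m$ deterministic complementarity constraints between coordinates, unit quadratic growth, sample Hessians bounded by $L\ge L_0$, and gradient noise at most $\sigma$ at the solution. First, for large $n$ and each $N\le cL^2n$, we construct a problem whose true objective is $\frac12\|z\|^2$ plus a linear term and whose regularized SAA with $N$ samples has, with probability at least $0.99$, no stationary point anywhere, for any regularization parameter. Second, with convex integrands and at least one free variable, a prescribed ball around the solution can contain no stationary point while $N\le cLm$. Finally, for a small regularization parameter and small $\delta$, the sample size that guarantees a stationary point within distance $\varepsilon$ with probability $1-\delta$ has exact order $L^2(n+\log\frac1\delta)+\sigma^2\varepsilon^{-2}\log\frac1\delta$. For convex integrands and $2m<n\le3m$, the factor $L^2$ becomes $L$. Here $c$ and $L_0$ are absolute constants.

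## 1. Introduction

We study the SMPCC

$$
\min\ F(z):=\mathbb E[f(z,\xi)]\quad\text{s.t.}\quad 0\le a\perp b\ge0, \tag{1}
$$

where $z=(x,a,b)\in\mathbb R^d\times\mathbb R^m\times\mathbb R^m$, $d\ge0$, $m\ge1$, and $n=d+2m$. It is a special case of the model of [1, 2], in which the constraint functions may also be expectations. Lower bounds for (1) therefore apply to that model too.

Let $\xi^1,\dots,\xi^N$ be an iid sample and put $\hat f=N^{-1}\sum_i f(\cdot,\xi^i)$. Combining SAA with the regularization of Scholtes [3] gives

$$
\min\ \hat f(z)\quad\text{s.t.}\quad z\in Z_t:=\{z:\ a\ge0,\ b\ge0,\ a\circ b\le t\mathbf 1\}, \tag{2}
$$

where $t>0$ and $\circ$ is the componentwise product. The feasible set of (1) is $Z_0$.

Li, Zhang, and Xia [1, Theorem 20] assume Lipschitz sample gradients, light tails, and the regularity conditions MPCC-LICQ, MPCC-SSOSC, and upper level strict complementarity (ULSC). Their theorem states that, for sufficiently large $N$, the regularized problem has a stationary point $z_N$ near the true solution $\bar z$, with

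$$
\operatorname{Prob}\{\|z_N-\bar z\|\ge\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}. \tag{3}
$$

Related exponential estimates appear in [4, 5]. The proof of (3) uses uniform convergence of sample averages, which in general needs a sample size proportional to $n$. The conclusion, however, asks for just one good stationary point, so a much smaller sample might be expected to suffice. With Lipschitz Hessians, the dependence on $n$ is indeed only logarithmic (Theorem 12(c)). We show that no such improvement is possible under the hypotheses of [1].

Earlier work on empirical risk minimization does not decide this question. On the positive side, Mei, Bai, and Montanari [6] match empirical and true critical points using order $n\log n$ samples. Zhang, Yang, and Jin [7] obtain fast rates at condition number $L$ from $\tilde O(Ln)$ samples for convex integrands, and from $\tilde O(L^2n)$ samples when only their average is convex. On the negative side, the example of Shalev-Shwartz et al. [8] has dimension exponential in $N$. Feldman [9] obtains bad empirical minimizers in linear dimension, but good ones remain. Burla and Livni [10] make every minimizer bad in linear dimension, using nonsmooth integrands with strong convexity modulus $N^{-3/2}$. To our knowledge, no lower bound polynomial in $n$ was known for the existence of a stationary point when smoothness and conditioning are fixed.

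Our contributions are the following. All lower bounds assume $L\ge L_0$, and the examples may depend on $N$.

* For large $n$ and up to order $L^2n$ samples, problem (2) can have no stationary point at all, although $\nabla^2F$ is the identity (Theorem 8). For fixed $L$ and fixed probability, the KKT residual stays above an inverse polynomial in $N$.
* With convex integrands and $d\ge1$, a prescribed ball can contain no stationary point up to order $Lm$ samples (Theorem 10).
* For small $t$, the first bound is sharp for all $d$ and $m$, and the second is sharp for $1\le d\le m$ (Theorem 13).

Two ideas in the constructions are borrowed. Attaching independent coins to exponentially many separated directions is due to Feldman [9]. Recording the sample in auxiliary variables and reading it with a link function is taken from Burla and Livni [10]. The new task is to remove every stationary point while keeping the Hessians bounded. In Theorem 8 this is done by an explicit cancellation of a minimum against a saddle, in the spirit of Morse theory. In Theorem 10 it is done through the complementarity structure.

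Section 2 fixes the problem class. Sections 3 and 4 contain the two constructions. Section 5 proves the matching upper bounds.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $v^\pm$ for positive and negative parts, and $\Pi_K$ for the projection onto $K$. A hat denotes a sample average. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $L_0$ is a sufficiently large absolute constant.

**Definition 1.** Let $\zeta\ge0$. A point $z\in Z_t$ is *$\zeta$-stationary* for (2) if there are $\lambda,\mu,\nu\in\mathbb R^m_+$ with $\lambda\circ a=\mu\circ b=\nu\circ(a\circ b-t\mathbf 1)=0$ and

$$
\|\nabla\hat f(z)-(0,\lambda,\mu)+(0,\nu\circ b,\nu\circ a)\|\le\zeta. \tag{4}
$$

It is *stationary* if this holds with $\zeta=0$.

**Assumption 2.** For given $L\ge1$ and $\sigma>0$:

* (A1) $f$ is measurable in $\xi$ and $C^2$ in $z$, with $f(0,\xi)=0$ and $\|\nabla^2f(z,\xi)\|\le L$ for all $z,\xi$.
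* (A2) $\|\nabla f(0,\xi)-\nabla F(0)\|\le\sigma$ for all $\xi$.
* (A3) $\nabla_xF(0)=0$, $\nabla_aF(0)>0$, and $\nabla_bF(0)>0$.
* (A4) $F(z)\ge\langle\nabla F(0),z\rangle+\frac12\|z\|^2$ for all $z\in Z_0$.

Under Assumption 2, $\bar z=0$ is the unique solution of (1), and all hypotheses of [1, Theorem 20] hold there. Indeed, (A1) and (A2) give Assumptions 10–12 of [1], and MPCC-LICQ is automatic. Condition (A3) gives strong stationarity and ULSC, and (A4) gives MPCC-SSOSC.

**Definition 3.** Fix $d,m,L,\sigma,t,\varepsilon,\delta$. Let $N^*$ be the least positive integer such that, for every $N\ge N^*$ and every problem satisfying Assumption 2, problem (2) has a stationary point of norm at most $\varepsilon$ with probability at least $1-\delta$. Define $N^*_{\rm cvx}$ in the same way for problems in which every $f(\cdot,\xi)$ is convex.

A *box cone* is a product $K\subseteq\mathbb R^p$ of copies of $\mathbb R$ and $\mathbb R_+$. For $v\in K$, let $N_K(v)$ be the normal cone and put

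$$
\operatorname{res}_K(g,v):=\operatorname{dist}(-\nabla g(v),N_K(v)).
$$

We use three immediate properties of this residual.

* It is at least $-\langle\nabla g(v),q\rangle$ for every unit vector $q\in K+\mathbb Rv$.
* Adding a function $g_1$ to $g$ changes it by at most $\|\nabla g_1(v)\|$.
* It is at least the residual in any block of coordinates, with the other coordinates held fixed.

Call an integrand $g$ on $\mathbb R^p$ *standard* if $\xi$ has finite support, each $g(\cdot,\xi)$ is $C^\infty$, and

$$
g(0,\xi)=0,\qquad \mathbb E[g(v,\xi)]=\tfrac12\|v\|^2,\qquad \|\nabla^2g(v,\xi)\|\le L,\qquad\|\nabla g(0,\xi)\|\le\sigma .
$$

**Lemma 4.** *Let $g$ be standard in $v=(x,a)$, let $K=\mathbb R^d\times\mathbb R^m_+$, and let $\zeta>0$. Then*

$$
f(z,\xi)=g(v,\xi)+\tfrac12\|b\|^2+\zeta m^{-1/2}\langle\mathbf 1,a\rangle+2\zeta\langle\mathbf 1,b\rangle
$$

*satisfies Assumption 2. For every $t>0$, every $\zeta$-stationary point of (2) has $\operatorname{res}_K(\hat g,v)\le2\zeta$.*

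*Proof.* Assumption 2 is immediate. If $b_i>0$, then $\mu_i=0$, and the corresponding component in (4) equals $b_i+2\zeta+\nu_ia_i>\zeta$. Hence $b=0$. Since $(0,-\lambda)\in N_K(v)$, the $v$-components of (4) give the claim. □

**Lemma 5.**

*(a) For each integer $h\ge1$ there are at least $e^{h/8}$ vectors $s_j\in\{\pm1\}^h$ with $\langle s_i,s_j\rangle\le h/2$ for $i\ne j$. The unit vectors $u_j=(s_j^+,s_j^-)/\sqrt h\in\mathbb R^{2h}_+$ satisfy $\langle u_i,u_j\rangle\le3/4$ for $i\neq j$.*

*(b) If $X_N$ is the mean of $N$ independent uniform signs and $0<\tau\le1/3$, then*

$$
\operatorname{Prob}\{X_N\ge\tau\}\ge11^{-(1+8N\tau^2)}.
$$

*Proof.* (a) Take a maximal family. Every sign vector has inner product greater than $h/2$ with some member. By Hoeffding's inequality, each member accounts for a fraction at most $e^{-h/8}$ of the cube. Also $\langle u_i,u_j\rangle=\frac12(1+\langle s_i,s_j\rangle/h)$.

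(b) Split the signs into $q=\lceil8N\tau^2\rceil\le N$ groups, each of size at least $N/(2q)$. By the Paley–Zygmund inequality and symmetry, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>1/11$. If this occurs in every group, the total is at least $\sqrt{qN/8}\ge N\tau$. □

## 3. Nonexistence of Stationary Points

The sample will perturb a quadratic bowl inside exponentially many disjoint cones. If exactly one cone is bent downward, a saddle point appears in it. The next lemma cancels this saddle against the minimum, however close the other cones are to bending downward.

Fix three $C^\infty$ functions of one variable.

* A cutoff $\phi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
* A step $\psi$, equal to $0$ for $\alpha\le0.94$, to $1$ for $\alpha\ge0.96$, and in between to $\big(1+\exp\big(\frac1{\alpha-0.94}-\frac1{0.96-\alpha}\big)\big)^{-1}$. It satisfies $\psi'\ge\psi(1-\psi)$.
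* A function $R_1$ with $R_1=0$ on $[0,\frac12]$, $0\le R_1''\le1$, and $R_1'(r)=r-1$ for $r\ge\frac32$.

Put $R_2(r)=36R_1(r/6)$. Both $R_1$ and $R_2$ are nonnegative and nondecreasing, $R_2=0$ on $[0,3]$, and

$$
0\le r-R_1'(r)\le1,\qquad \min\{r,3\}\le r-R_2'(r)\le6. \tag{5}
$$

For $r\ge12$ we have $R_2'(r)=r-6$ and $R_2(r)\ge r^2/8$.

Take $u_1,\dots,u_J$ from Lemma 5(a). For $y\in\mathbb R^{2h}\setminus\{0\}$ write $r=\|y\|$, $\omega=y/r$, and $\alpha_i=\langle u_i,\omega\rangle$. Define

$$
B_i(y)=R_2(r)\psi(\alpha_i),\qquad B_i(0)=0.
$$

These functions are $C^\infty$. Their supports are disjoint, because $\alpha_i+\alpha_j\le\sqrt{3.5}<1.88$ for $i\ne j$.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. For each $\gamma\in(0,1]$ there are $C^\infty$ functions $\chi_1,\dots,\chi_J$ on $\mathbb R^{2h}$ such that:*

*(a) $\|\nabla^2B_j\|$, $\|\nabla^2\chi_j\|$, $\|\nabla\chi_j\|$, and $\gamma|\chi_j|$ are at most $C_1$ everywhere.*

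*(b) If $\theta_j\ge1+\gamma$ and $\theta_i\le1-\gamma$ for all $i\ne j$, then*

$$
G(y)=\tfrac12\|y\|^2-\sum_i\theta_iB_i(y)-\chi_j(y)
$$

*satisfies $\operatorname{res}_K(G,y)\ge\frac12$ for every box cone $K$ and every $y\in K$.*

*Proof.* For $T\ge12$ define

$$
\chi_j(y)=\phi(r/T)\big[\,2\langle u_j,y\rangle+(R_1(r)-R_2(r))\psi(\alpha_j)\,\big].
$$

In any dimension, a function $U(r)\psi(\alpha_j)$ has gradient norm at most $C(|U'|+|U|/r)$ and Hessian norm at most $C(|U''|+|U'|/r+|U|/r^2)$. By (5), $|R_1'-R_2'|\le6$ and $|R_1-R_2|\le6r$. It follows that the three derivative norms in (a) are bounded by an absolute constant $C_0$, independent of $T$, and that $|\chi_j|\le16T$. Choosing $T=256(C_0+7)/\gamma$ proves (a).

For (b), write $\alpha=\alpha_j$. We test the residual against the unit directions $\pm\omega$ and

$$
q=\frac{u_j-\alpha\omega}{\sqrt{1-\alpha^2}}\qquad(|\alpha|<1).
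$$

All three lie in $K+\mathbb Ry$. Note that $\partial_qr=0$ and $\partial_q\alpha=\sqrt{1-\alpha^2}/r$. At $y=0$ we have $\nabla G=-2u_j$, and the direction $u_j$ gives the claim. Now let $y\ne0$.

*Case 1: $3\le r<T$ and $\alpha\le0.94$.* Here $\psi(\alpha)=0$ and $\sum_i\theta_i\psi(\alpha_i)\le1$. By (5),

$$
\partial_\omega G\ge r-R_2'(r)-2\ge1 .
$$

*Case 2: $r<T$, and either $r<3$ or $\alpha>0.94$.* All $B_i$ with $i\ne j$ vanish near $y$. Thus, near $y$,

$$
G=\tfrac12r^2-Q(r)\psi(\alpha)-2r\alpha,\qquad Q:=R_1+(\theta_j-1)R_2,
$$

where $Q\ge0$ and $Q'(r)\ge r-1$. There are three possibilities.

* If $\alpha\ge0.96$, then $\partial_\omega G=r-Q'(r)-2\alpha\le-0.92$.
* If $\alpha\le-0.96$, then $\partial_\omega G=r-2\alpha\ge1.92$.
* If $|\alpha|<0.96$, then $\partial_qG=-(2+Q(r)\psi'(\alpha)/r)\sqrt{1-\alpha^2}\le-0.56$.

*Case 3: $r\ge T$.* Put $H=G+\chi_j$ and $\kappa=\sum_i\theta_i\psi(\alpha_i)$. Then

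$$
\partial_\omega H=(1-\kappa)(r-6)+6 .
$$

If $|1-\kappa|\ge\gamma/2$, this has absolute value at least $\gamma r/4-6$.

Otherwise the only nonzero term of $\kappa$ has index $j$. Hence $\theta_j\psi(\alpha)=\kappa\ge\frac12$ and

$$
1-\psi(\alpha)\ge1-\frac{1+\gamma/2}{1+\gamma}\ge\frac\gamma4 .
$$

Therefore $0.94<\alpha<0.96$ and $\theta_j\psi'(\alpha)\ge\kappa(1-\psi(\alpha))\ge\gamma/8$. This gives

$$
\partial_qH=-\theta_j\psi'(\alpha)\,\frac{R_2(r)}r\sqrt{1-\alpha^2}\le-\frac{\gamma r}{256}.
$$

In both situations, $\operatorname{res}_K(G,y)\ge\gamma r/256-6-C_0\ge1$. □

We now build a single integrand whose sample average selects the appropriate correction $\chi_j$.

**Proposition 7.** *Let $L\ge L_0$, $\sigma>0$, $N\ge1$, and $0<\rho\le\frac12$. Let $K\subseteq\mathbb R^p$ be a box cone with*

$$
p\ge C(1+N/L^2)\log(2/\rho).
$$

*Then there is a standard integrand $g$ such that, with probability at least $1-\rho$,*

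$$
\inf_{v\in K}\operatorname{res}_K(\hat g,v)\ \ge\ c\,\sigma N^{-2}(2N/\rho)^{-32N/p}.
$$

*Proof.* Let $M=\lceil N^2/\rho\rceil$, and let $\xi$ be uniform on the signed coordinate vectors $\pm e_1,\dots,\pm e_M$ of $\mathbb R^M$. Write $S=N^{-1}\sum_i\xi^i$.

*Step 1: exactly one coefficient exceeds a threshold.* Put $\tau_0=2C_2/L$, where $C_2$ is the absolute constant found in Step 3; it does not depend on $\tau_0$. For $L\ge L_0$ we have $2\tau_0\le1/3$. Choose $\tau\in[\tau_0,2\tau_0]$ at distance at least $\frac12\min\{\tau_0,1/N\}$ from the lattice $N^{-1}\mathbb Z$. Then

$$
|X/\tau-1|\ge\gamma:=\frac1{4N}\qquad\text{for all }X\in N^{-1}\mathbb Z. \tag{6}
$$

Let $\pi=\operatorname{Prob}\{X_N>\tau\}\le\frac12$ and $J=\lfloor1/\pi\rfloor$. By Lemma 5(b),

$$
h:=\lceil8\log J\rceil\le C(1+N/L^2).
$$

Among $J$ independent copies of $X_N$, exactly one exceeds $\tau$ with probability $J\pi(1-\pi)^{J-1}\ge1/(2e)>1/6$.

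Let $k=\lceil6\log(2/\rho)\rceil$. Given vectors $\beta_{lj}\in\{\pm1\}^M$ for $l\le k$ and $j\le J$, call a sample *good* if both of the following hold:

* its $N$ elements lie on distinct coordinate axes;
* for some $l$, exactly one $j$ satisfies $\langle\beta_{lj},S\rangle>\tau$.

The first condition fails with probability at most $N^2/(2M)\le\rho/2$. Fix a sample satisfying it, and draw the $\beta_{lj}$ independently and uniformly. The numbers $\langle\beta_{lj},S\rangle$ are then independent copies of $X_N$, so the second condition fails with probability at most $(5/6)^k\le\rho/2$. By averaging, we can fix the $\beta_{lj}$ so that the sample is good with probability at least $1-\rho$.

Let $\mathcal S$ be the set of means of good samples. Then $0\notin\mathcal S$ and $|\mathcal S|\le(2M)^N$. For each $S\in\mathcal S$, fix indices $l(S),j(S)$ as in the second condition and write $\beta_S=\beta_{l(S)j(S)}$. We have

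$$
\langle\beta_S,S\rangle\ge\max\{\tau,1/N\}. \tag{7}
$$

*Step 2: recording the sample.* Put $p_0=\lfloor p/4\rfloor\ge p/8$. By the hypothesis on $p$, we can select disjoint blocks of coordinates of $v$: one block $w\in\mathbb R^{2p_0}$ and $k$ blocks $y_1,\dots,y_k\in\mathbb R^{2h}$.

Draw the columns of a $p_0\times M$ matrix $E$ independently and uniformly from the ball of radius $\sigma/2$. For a nonzero integer vector $D$, conditioning on all columns except one with nonzero coefficient gives

$$
\operatorname{Prob}\{\|ED\|\le\vartheta\sigma/2\}\le\vartheta^{p_0}.
$$

Take $\vartheta=\frac12(2M)^{-2N/p_0}$. A union bound over at most $(2M)^{2N}$ pairs yields a matrix $E$ with $\|E(S-S')\|\ge\vartheta\sigma/(2N)$ for all distinct $S,S'\in\mathcal S\cup\{0\}$.

Define $A\xi=(E\xi,-E\xi)$, and let $w_S$ be the projection of $AS$ onto the $w$-factor of $K$. Since $w_S^+=((ES)^+,(ES)^-)$,

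$$
\|w_S-w_{S'}\|\ge\frac{\|E(S-S')\|}{\sqrt2}\ge5\Delta,\qquad\Delta:=\frac{\vartheta\sigma}{15N}.
$$

The functions $\phi_S(w)=\phi(\|w-w_S\|/\Delta)$, $S\in\mathcal S$, therefore have disjoint supports. They all vanish near $w_0=0$.

*Step 3: the integrand.* Take $B_j,\chi_j$ from Lemma 6, with $\gamma$ as in (6). Let $\eta=c_1\Delta/N$, where $c_1\le1$ is a small absolute constant. Define

$$
\begin{aligned}
g(v,\xi)={}&\tfrac12\|v\|^2-\langle A\xi,w\rangle-\eta^2\sum_{l,j}\frac{\langle\beta_{lj},\xi\rangle}{\tau}B_j(y_l/\eta)\\
&-\eta^2\sum_{S\in\mathcal S}\frac{\langle\beta_S,\xi\rangle}{\langle\beta_S,S\rangle}\,\phi_S(w)\,\chi_{j(S)}(y_{l(S)}/\eta).
\end{aligned} \tag{8}
$$

This is affine in $\xi$, and $\mathbb E\xi=0$, so $\mathbb Eg=\frac12\|v\|^2$. Both sums vanish near $v=0$. Hence $g(0,\xi)=0$ and $\|\nabla g(0,\xi)\|=\|A\xi\|\le\sigma$.

The first sum has a block diagonal Hessian, and the $B_j$ have disjoint supports. It therefore contributes at most $C_1/\tau$ to $\|\nabla^2g\|$. In the second sum, at most one term is nonzero near any point. By (7) and Lemma 6(a), that term contributes at most

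$$
\frac C\tau\Big(1+\frac\eta\Delta+\frac{\eta^2}{\gamma\Delta^2}\Big)\le\frac{6C}\tau .
$$

Thus $\|\nabla^2g\|\le1+C_2/\tau\le1+L/2\le L$ for an absolute constant $C_2$, and $g$ is standard.

*Step 4: the residual.* Fix a good sample with mean $S$, so that $\hat g=g(\cdot,S)$. Let $v\in K$. By (7), every quotient in the second sum of (8) has absolute value at most $N$. The $w$-gradient of that part of $\hat g$ therefore has norm at most

$$
\frac{CN\eta^2}{\gamma\Delta}=4Cc_1^2\Delta\le\frac\Delta2,
$$

where the last inequality fixes $c_1$.

Suppose first that $\|w-w_S\|\ge\Delta$. The projection inequality gives

$$
\langle w-AS,\,w_S-w\rangle\le-\|w-w_S\|^2 .
$$

Testing against the direction of $w_S-w$ shows that the residual in the $w$-block is at least $\Delta-\Delta/2\ge\eta/2$.

Suppose next that $\|w-w_S\|<\Delta$. Then $\phi_S(w)=1$, and all other cutoffs vanish at $w$. Let $l=l(S)$. As a function of $y_l$, the sample average equals $\eta^2G(y_l/\eta)$ plus a constant, where $G$ is as in Lemma 6 with $j=j(S)$ and $\theta_i=\langle\beta_{li},S\rangle/\tau$. Goodness and (6) give the hypothesis of Lemma 6(b). The residual in this block is therefore at least $\eta/2$.

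Finally, $\eta=c\sigma N^{-2}(2M)^{-2N/p_0}$, with $2M\le(2N/\rho)^2$ and $p_0\ge p/8$. This gives the stated bound. □

**Theorem 8.** *Let $L\ge L_0$, $\sigma>0$, $N\ge1$, and $0<\rho\le\frac12$. Suppose that*

$$
n\ge C(1+N/L^2)\log(2/\rho).
$$

*Then there is a problem (1) satisfying Assumption 2, with finitely many scenarios, $C^\infty$ integrands, and $\nabla^2F\equiv I$, for which the following holds with probability at least $1-\rho$. For every $t>0$, problem (2) has no stationary point. It does not even have a $\zeta$-stationary point for*

$$
\zeta=c\,\sigma N^{-2}(2N/\rho)^{-64N/n}.
$$

*Proof.* Apply Proposition 7 with $K=\mathbb R^d\times\mathbb R^m_+$, so that $p=d+m\ge n/2$. Choose $c$ so that $2\zeta$ is strictly smaller than the bound in that proposition, and apply Lemma 4. □

**Remark 9.** Suppose $d$ satisfies the hypothesis on $p$ in Proposition 7, and take $K=\mathbb R^d$. With probability at least $1-\rho$, the unconstrained empirical risk $\hat g$ has no critical point, although its expectation is $\frac12\|x\|^2$. This has two further consequences.

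(i) For $f=g(x,\xi)+\frac12\|(a,b)\|^2+\langle\mathbf 1,a+b\rangle$, problem (2) has no stationary point. Nonexistence is thus compatible with all true multipliers being equal to $1$.

(ii) The expected-value constraint $\mathbb E[\nabla g(x,\xi)]=0$ is just $x=0$, and adding it to (1) preserves MPCC-LICQ. Its sample version has no solution. The regularized feasible sets of [1, Proposition 14] can therefore be empty, for every $t$, at sample sizes of order $L^2d$.

## 4. Nonexistence for Convex Integrands

The example above uses negative curvature of the integrands. We now show that the nonconvexity of $Z_0$ can take its place.

**Theorem 10.** *Let $d\ge1$, $L\ge2^{11}$, $\sigma>0$, $R>0$, and $1\le N\le2^{-15}Lm$. There is a problem (1) satisfying Assumption 2, with finitely many scenarios and convex $C^\infty$ integrands, for which the following holds with probability at least $1-\exp(-e^{m/16})$. For every $t>0$, problem (2) has no stationary point with $\|z\|\le R$.*

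*Proof.* We may assume $d=1$, since each further free variable can be given the cost $\frac12x_i^2$. Write $y=(a,b)$.

*Step 1: quadratic growth on the complementarity set.* Take $J=\lceil e^{m/8}\rceil$ vectors $s_j,u_j$ from Lemma 5(a), with $h=m$. The scenario is a random set $V\subseteq\{1,\dots,J\}$ that omits each index independently with probability $\pi=1024/L\le\frac12$. Let $C_V$ be the convex cone generated by $\{u_j:j\in V\}$, with $C_\emptyset=\{0\}$. Put

$$
D(y,V)=\tfrac L4\operatorname{dist}(y,C_V)^2 .
$$

This function is convex and positively homogeneous of degree two. Its gradient $\frac L2(y-\Pi_{C_V}y)$ is $\frac L2$-Lipschitz and lies in the polar cone of $C_V$. We claim that

$$
\mathbb E[D(y,V)]\ge\|y\|^2\qquad\text{whenever }0\le a\perp b\ge0. \tag{9}
$$

Let $\|y\|=1$, so that $\|a-b\|=\|a+b\|=1$. Since $\|s_i+s_j\|\le\sqrt{3m}<\frac74\sqrt m$ for $i\ne j$, at most one index satisfies $\langle a-b,s_j\rangle>\frac78\sqrt m$. With probability at least $\pi$, the set $V$ contains no such index. In that case the linear form

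$$
(a',b')\mapsto\langle a-b,\,a'-b'\rangle-\frac7{8\sqrt m}\langle\mathbf 1,\,a'+b'\rangle
$$

is nonpositive on $C_V$. It has norm at most $2$ and is at least $\frac18$ at $y$. Hence $\operatorname{dist}(y,C_V)\ge\frac1{16}$, which proves (9).

Call a sample *good* if $V^1\cap\dots\cap V^N\ne\emptyset$. Since $(1-\pi)^N\ge e^{-2\pi N}\ge e^{-m/16}$, a sample is good with probability at least $1-\exp(-e^{m/16})$.

*Step 2: a tilt that excludes stationarity.* Regard a good sample $S$ as a multiset. Choose an index $j$ common to its sets, and put

$$
u=u_j,\qquad u'=m^{-1/2}\mathbf 1-u,\qquad v_S=\eta^3u-\eta u' .
$$

Each complementary pair has one coordinate in the support of $u$ and the other in the support of $u'$.

We claim that the following holds for all sufficiently small $\eta>0$, depending only on $L,m,R$. If $y\ge0$, $\|y\|\le R$, $\Lambda\ge0$, $\langle\Lambda,y\rangle=0$, and $P=(\nu\circ b,\nu\circ a)$ with $\nu\ge0$, then

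$$
\varrho:=\nabla\hat D(y)-v_S-\Lambda+P\quad\text{satisfies}\quad\|\varrho\|>\eta^3/2. \tag{10}
$$

Suppose not. Taking the inner product with $y$ and using Euler's identity gives $2\hat D(y)\le\frac32\eta^3R$. Since $\hat D$ is nonnegative with $\frac L2$-Lipschitz gradient,

$$
\|\nabla\hat D(y)\|^2\le L\hat D(y)\le LR\eta^3 .
$$

For $i$ in the support of $u'$ and small $\eta$, it follows that

$$
\Lambda_i\ge\eta m^{-1/2}-(LR\eta^3)^{1/2}-\eta^3/2>0 .
$$

So $y$ vanishes on the support of $u'$, and consequently $P$ vanishes on the support of $u$. Moreover $u\in C_{V^i}$ for every $i$, so $\langle\nabla\hat D(y),u\rangle\le0$. Hence $\langle\varrho,u\rangle\le-\eta^3$, a contradiction.

*Step 3: producing the tilt with a convex function.* Choose real numbers $\kappa(V)$ with $\mathbb E\kappa=0$ and $|\kappa|\le\sigma$ whose averages $\kappa_S$ over good multisets are distinct and nonzero. A generic choice works. Indeed, the empirical laws in question are distinct, and they differ from the true law, which gives positive mass to $V=\emptyset$.

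Add an index $0$ with $\kappa_0=0$ and $v_0=0$. Let $\Delta>0$ be the smallest gap between the numbers $\kappa_S$, including $\kappa_0$. Define

$$
\Gamma_0(x,y)=\max_S\big\{\vartheta(\kappa_Sx-\tfrac12\kappa_S^2)-\langle v_S,y\rangle\big\}.
$$

If $|x-\kappa_S|\le\Delta/4$, the first term of piece $S$ exceeds that of every other piece by at least $\vartheta\Delta^2/4$. For $\eta$ small relative to $\vartheta$, piece $S$ is therefore maximal on

$$
\{|x-\kappa_S|\le\Delta/4,\ \|y\|\le R+\Delta\}.
$$

Let $\Gamma$ be the convolution of $\Gamma_0$ with an even, nonnegative mollifier of radius $\Delta/8$. The Lipschitz constant of $\Gamma_0$ tends to zero with $\vartheta$ and $\eta$. We can thus fix first $\vartheta>0$ and then $\eta>0$ so small that (10) holds, that $\|\nabla\Gamma\|\le\Delta/8$ and $\|\nabla^2\Gamma\|\le1$ everywhere, and that

$$
\nabla_y\Gamma(x,y)=-v_S\qquad\text{if }|x-\kappa_S|\le\Delta/8\text{ and }\|y\|\le R. \tag{11}
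$$

The function $\Gamma$ is convex and vanishes near the origin. In particular, $\Gamma\ge0$.

*Step 4: smoothing.* For $\tau>0$, mollify $D(\cdot,V)$ with radius $\tau/(2L)$ and subtract the tangent affine function at $0$. The result $D_\tau$ is convex and nonnegative, with $\|\nabla D_\tau-\nabla D\|\le\tau/2$. Put

$$
\tilde D(y,V)=D_\tau(y,V)+2\tau\big(\sqrt{\tau^2+\|y\|^2}-\tau\big).
$$

Then $\mathbb E\tilde D\ge\frac12\|y\|^2$ on the complementarity set. For $\|y\|\ge\tau$ this follows from (9) and $|D_\tau-D|\le\tau\|y\|/2$. For $\|y\|\le\tau$ the second summand alone suffices. Define

$$
f(z,V)=\tfrac12x^2-\kappa(V)x+\Gamma(x,y)+\tilde D(y,V)+\tau\langle\mathbf 1,y\rangle .
$$

This integrand is convex, has Hessian norm at most $L/2+3\le L$, and satisfies Assumption 2. Choose $\tau$ so that $\tau(\frac52+\sqrt{2m})\le\eta^3/2$.

Suppose that the sample $S$ is good and that $z$ is stationary for some $t$, with $\|z\|\le R$. The $x$-component of (4) gives $|x-\kappa_S|\le\Delta/8$. By (11) and the choice of $\tau$,

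$$
\|\nabla_y\hat f(z)-(\nabla\hat D(y)-v_S)\|\le\eta^3/2 .
$$

The $y$-components of (4) now contradict (10) with $\Lambda=(\lambda,\mu)$. □

## 5. Existence and Sharp Sample Size

The upper bounds rest on three standard concentration inequalities.

**Lemma 11.** *The following hold for averages of $N$ iid copies and all $r>0$.*

*(a) (Pinelis [11].) If $X$ is a centered Euclidean random vector with $\|X\|\le B$ and $\mathbb E\|X\|^2\le V$, then*
$$
\operatorname{Prob}\{\|\hat X\|\ge r\}\le2\exp\big(-Nr^2/(2V+2Br)\big).
$$

*(b) (Hoeffding's inequality and Dudley's bound [12, Theorem 8.1.6].) If $\Phi(\cdot,\xi)$ is $B$-Lipschitz on $\{u\in\mathbb R^n:\|u\|\le\varepsilon\}$ and vanishes at $0$, then with probability at least $1-2e^{-r^2}$,*
$$
\sup_{\|u\|\le\varepsilon}|\hat\Phi(u)-\mathbb E\Phi(u,\xi)|\le CB\varepsilon(\sqrt n+r)/\sqrt N .
$$

*(c) (Tropp [13, Theorem 1.3].) If $X$ is a centered symmetric $n\times n$ random matrix with $\|X\|\le B$, then*
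$$
\operatorname{Prob}\{\|\hat X\|\ge r\}\le2n\exp\big(-Nr^2/(8B^2)\big).
$$

From now on, let

$$
\varepsilon>0,\qquad 0<\delta\le e^{-5},\qquad\ell=\log\frac1\delta,\qquad t_0=\frac1m\Big(\frac{\varepsilon}{2000L}\Big)^2 .
$$

**Theorem 12.** *Suppose that Assumption 2 holds, that $N\ge C\sigma^2\varepsilon^{-2}\ell$, and that one of the following is true:*

*(a) $N\ge CL^2(n+\ell)$.*

*(b) Every $f(\cdot,\xi)$ is convex, and $N\ge CL(n+\ell)$.*

*(c) Every $\nabla^2f(\cdot,\xi)$ is $M$-Lipschitz, $M\varepsilon\le\frac14$, and $N\ge CL^2(\log n+\ell)$.*

*Then, with probability at least $1-\delta$, problem (2) has a stationary local minimizer with $\|z\|<\varepsilon$ for every $t\in(0,t_0]$.*

*Proof.* Put $\Phi(z,\xi)=f(z,\xi)-\langle\nabla f(0,\xi),z\rangle$. This function is $L\varepsilon$-Lipschitz on the $\varepsilon$-ball, and $\mathbb E\Phi(z,\xi)\ge\frac12\|z\|^2$ on $Z_0$. We first show that, with probability at least $1-\delta/2$,

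$$
\hat\Phi(u)\ge\varepsilon^2/640\qquad\text{for all }u\in Z_0\text{ with }\varepsilon/2\le\|u\|\le\varepsilon. \tag{12}
$$

In case (a), this follows directly from Lemma 11(b).

In case (c), Lemma 11(c) gives $\|\nabla^2\hat f(0)-\nabla^2F(0)\|\le\frac14$ with the required probability. For $u$ as in (12), Taylor's formula then yields

$$
\hat\Phi(u)\ge\mathbb E\Phi(u,\xi)-\tfrac18\|u\|^2-\tfrac M3\|u\|^3\ge\tfrac14\|u\|^2 .
$$

In case (b), we have $\Phi\ge0$, and hence $\|\nabla\Phi\|^2\le2L\Phi$. The set $Z_0$ is a union of $2^m$ closed convex cones. Let $s=\varepsilon/40$. A net of the sphere provides a set $W$ of at most $5^n$ vectors of norm $s$ such that each $u$ satisfies $\langle v,u\rangle\ge s\|u\|/2$ for some $v\in W$.

For each cone and each $v\in W$, let $y$ minimize $\mathbb E\Phi(\cdot,\xi)-\langle v,\cdot\rangle$ on the cone. Comparison with $0$ gives $\|y\|\le2s$ and $\mathbb E\Phi(y,\xi)\le2s^2$. Lemma 11(a), with $B=4Ls$ and $V=4Ls^2$, shows that

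$$
\|\nabla\hat\Phi(y)-\mathbb E\nabla\Phi(y,\xi)\|\le s/4
$$

for all these points $y$, except with probability $2^{m+1}5^ne^{-N/(160L)}\le\delta/2$. Given $u$ as in (12), choose a cone containing $u$ and a corresponding $v\in W$. Convexity and the optimality of $y$ give

$$
\hat\Phi(u)\ge\langle\nabla\hat\Phi(y),u-y\rangle\ge\langle v,u-y\rangle-\tfrac s4\|u-y\|\ge\tfrac s4\|u\|-\tfrac52s^2\ge\frac{\varepsilon^2}{640}.
$$

This proves (12) in all three cases.

Next, $\|\nabla\hat f(0)-\nabla F(0)\|\le\varepsilon/2000$ with probability at least $1-\delta/2$. This is immediate from (A2) if $\sigma\le\varepsilon/2000$, and follows from Lemma 11(a) otherwise.

Assume both events occur. Let $z\in Z_t$ with $\|z\|=\varepsilon$. Setting the smaller entry of each complementary pair to zero gives a point $u\in Z_0$ with $\|u\|\le\varepsilon$ and $\|z-u\|\le\sqrt{mt}\le\varepsilon/(2000L)$. By (A3), $\langle\nabla F(0),z\rangle\ge0$. Therefore

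$$
\hat f(z)\ge\frac{\varepsilon^2}{640}-\frac{\varepsilon^2}{2000}-\frac{\varepsilon^2}{2000}>0=\hat f(0).
$$

A minimizer of $\hat f$ over $Z_t\cap\{\|z\|\le\varepsilon\}$ thus lies in the open ball. It is stationary, because the active constraint gradients of (2) are linearly independent when $t>0$. □

**Theorem 13.** *Let $L\ge L_0$, $\sigma,\varepsilon>0$, $0<\delta\le e^{-5}$, and $0<t\le t_0$. Up to absolute constant factors,*

$$
N^*\asymp L^2(n+\ell)+\frac{\sigma^2\ell}{\varepsilon^2}\qquad\text{for all }d\ge0,\ m\ge1,
$$

$$
N^*_{\rm cvx}\asymp L(n+\ell)+\frac{\sigma^2\ell}{\varepsilon^2}\qquad\text{for }1\le d\le m.
$$

*The lower bounds hold for every $t>0$.*

*Proof.* The upper bounds are Theorem 12(a) and (b). For the lower bounds, it suffices to treat each summand separately.

*The general class.* Let $\xi$ be a uniform sign, let $\tau=2\min\{1/L,\varepsilon/\sigma\}\le1/3$, and consider the standard integrand

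$$
g(v,\xi)=\tfrac12\|v\|^2-\xi\big(\tfrac L4a_1^2+\sigma a_1\big). \tag{13}
$$

If $\hat\xi\ge\tau$, then

$$
\partial_{a_1}\hat g=(1-L\hat\xi/2)a_1-\sigma\hat\xi\le-\sigma\tau/2\qquad\text{for }0\le a_1\le\varepsilon .
$$

By Lemma 4 with $\zeta=\sigma\tau/5$, the associated problem (2) then has no stationary point of norm at most $\varepsilon$. By Lemma 5(b) and $\ell\ge5$, this event has probability greater than $\delta$ whenever $N\le\ell/(40\tau^2)$. Hence

$$
N^*\ge c(L^2+\sigma^2\varepsilon^{-2})\ell .
$$

If $n$ exceeds an absolute constant, Theorem 8 with $\rho=\frac12$ gives $N^*\ge cL^2n$. For the remaining $n$, that bound follows from the preceding one.

*The convex class.* Theorem 10 with $R=\varepsilon$ gives $N^*_{\rm cvx}\ge cLm\ge cLn/3$.

Next let $\xi$ be Bernoulli with mean $1/L$, and take the convex standard integrand

$$
g(v,\xi)=\tfrac12\|v\|^2+(L\xi-1)\big(\tfrac12a_1^2+\sigma a_1/L\big).
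$$

With probability at least $e^{-2N/L}$, all observations are zero, and then $\partial_{a_1}\hat g\equiv-\sigma/L$. Lemma 4 with $\zeta=\sigma/(3L)$ gives $N^*_{\rm cvx}\ge L\ell/3$.

If $\varepsilon>\sigma/6$, this already dominates $c\sigma^2\varepsilon^{-2}\ell$. Otherwise, delete the term $\frac L4a_1^2$ from (13), which makes the integrand convex, and repeat the first argument with $\tau=2\varepsilon/\sigma$. □

**Remark 14.** Let $n$ be large and $L\ge L_0$. Take the problem of Theorem 8 with $\rho=\frac12$ and sample size $N_1=\lfloor cL^2n\rfloor$. Suppose that an estimate of the form (3) holds for this problem for all $N\ge N_2$, where the absence of a stationary point counts as a failure. Then

$$
N_2>N_1\qquad\text{or}\qquad C(\varepsilon)\ge\tfrac12e^{\beta(\varepsilon)N_1}.
$$

This holds however large $\varepsilon$ is, and however the regularization parameter is chosen, even as a function of the sample.

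## 6. Conclusion

Under the hypotheses of [1, Theorem 20], a sample size linear in the dimension can be necessary merely for the regularized SAA problem to have a stationary point. Within the class of Assumption 2, for $L\ge L_0$ and small $t$, the dimension-dependent part of the worst-case sample size is of order $L^2n$. For convex integrands with $1\le d\le m$, it is of order $Ln$.

The lower bounds concern the SAA scheme, not arbitrary estimators, and the matching upper bounds are proved only for the deterministic constraints of (1). We also leave open the best dimension-free KKT tolerance. The origin always has residual $O(\sigma N^{-1/2})$ with constant probability, while Theorem 8 excludes residuals below $c\sigma N^{-2}$ when $n\ge CN\log(2N)$.
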